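\documentclass[1p]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newproof{pf}{Proof}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\begin{frontmatter}

\title{The Approximability of Robust Regret Optimization with Budgeted Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the robust regret criterion for combinatorial problems whose $n$ costs lie in known intervals, where a budget~$\Gamma$ limits either the total deviation or the number of deviating costs. Without the budget, every polynomially solvable problem has a $2$-approximation. We show that no constant factor survives the budget. A solver for the non-robust problem yields the ratio $O(\sqrt n)$, and polynomially many calls cannot beat $\Omega(\sqrt{n/\log n})$. If the budget counts deviations, the ratio $O(\Gamma)$ is attainable, whereas $O(\Gamma^{1-\varepsilon})$ is impossible in general unless $\mathrm{NP}=\mathrm{RP}$. For spanning trees, directed shortest paths and assignments we give $(2+\varepsilon)$-approximations, the last two randomized. Minimum $s$-$t$ cut has no constant factor approximation under the planted clique hypothesis.
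\end{abstract}

\end{frontmatter}

\section{Introduction}

Many problems in scheduling, routing and network design ask for a cheapest feasible subset of a finite ground set. When the costs are uncertain, robust optimization judges a solution by its largest cost (absolute criterion) or by its largest loss against the solution that is best in hindsight (regret criterion). We refer to the books~\cite{Bental09,Kouvelis97} and the survey~\cite{Aissi09} for background.

Two general theorems turn an algorithm for the non-robust, or \emph{nominal}, problem into a robust one. Bertsimas and Sim~\cite{Bertsimas03} solve the absolute problem under budgeted uncertainty with $n+1$ nominal calls. Kasperski and Zieli\'nski~\cite{Kasperski06} approximate the regret problem under interval uncertainty within a factor of~$2$ by solving the midpoint scenario. That factor extends to centrally symmetric uncertainty sets~\cite{Conde12}, and it cannot be replaced by $1+\varepsilon$ even for spanning trees unless $\mathrm{P}=\mathrm{NP}$~\cite{Kasperski26}. The usual budgeted sets allow deviations in one direction only and are far from symmetric. Thus neither theorem covers regret combined with a budget.

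For this combination, Bachtler, Krumke and Le~\cite{Bachtler20} showed that single machine makespan scheduling with uncertain release dates is as easy as the nominal problem. Their proof rests on scenarios in which a single parameter deviates, as does the earlier method of Averbakh~\cite{Averbakh00} for bottleneck objectives. For sum objectives, Goerigk and Hartisch~\cite{Goerigk21} solve selection problems in polynomial time and note that budgeted regret has rarely been studied because of its complexity. In this paper, we ask how much of the tractability of a nominal problem carries over to budgeted regret in general. To our knowledge, neither a constant factor for paths, trees or assignments nor a superconstant lower bound for any polynomially solvable problem was known.

Section~\ref{sec:notation} sets up the model, with the two uncertainty sets of~\cite{Bachtler20}. Section~\ref{sec:general} treats arbitrary nominal problems. It shows that the best ratio obtainable from a nominal solver is $\sqrt n$ up to a factor $O(\sqrt{\log n})$, and that polynomial lower bounds hold for all efficient algorithms unless $\mathrm{NP}=\mathrm{RP}$. In Section~\ref{sec:classical} we recover the factor $2+\varepsilon$ for paths, trees and assignments. Section~\ref{sec:cuts} shows that, under the planted clique hypothesis, no constant factor is possible for cuts.

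\section{Notation and the Regret Framework}
\label{sec:notation}

An instance of the nominal problem describes a nonempty family $\X$ of subsets of a set~$E$ with $|E|=n$. For a vector~$u$ we write $u(S)=\sum_{e\in S}u_e$, $M(u)=\min_{x\in\X}u(x)$ and $u^+=\max\{u,0\}$. A \emph{nominal solver} receives~$u$ and returns some $x\in\X$ with $u(x)=M(u)$.

A \emph{scenario} is a cost vector~$\xi$ with $\xi_e\in[c_e,c_e+d_e]$ for all $e\in E$. The two uncertainty sets are
\begin{align*}
U_1=\Bigl\{\xi : \sum_{e\in E}(\xi_e-c_e)\le\Gamma\Bigr\},\qquad
U_2=\bigl\{\xi : |\{e:\xi_e\ne c_e\}|\le\Gamma\bigr\}.
\end{align*}
After scaling, $c,d\ge0$ and $\Gamma\ge1$ are integral. We may assume that $d_e\le\Gamma$ for all~$e$ in the case of~$U_1$, and that $\Gamma\le n$ in the case of~$U_2$. For $U\in\{U_1,U_2\}$, the problem \emph{Robust Regret} asks for a solution $x\in\X$ minimizing
\begin{align*}
R(x)=\max_{\xi\in U}\bigl(\xi(x)-M(\xi)\bigr).
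\end{align*}
We fix an optimal solution~$x^*$ and put $R^*=R(x^*)$. An algorithm has \emph{ratio}~$\beta$ if its output satisfies $R(x)\le\beta R^*$. A randomized algorithm must achieve this with probability at least~$2/3$. Statements that name no uncertainty set apply to both.

Let $f(S)$ be the largest total deviation that a scenario in~$U$ can place on~$S$. For~$U_1$ we have $f(S)=\min\{\Gamma,d(S)\}$. For~$U_2$ it is the largest sum of at most~$\Gamma$ of the values $d_e$, $e\in S$, and hence, as in~\cite{Bertsimas03},
\begin{align}
f(S)=\min_{\theta\ge0}\Bigl(\Gamma\theta+\sum_{e\in S}(d_e-\theta)^+\Bigr).\label{eq:dual}
\end{align}
The largest loss of~$x$ against~$y$ is
\begin{align*}
\Delta(x,y)=\max_{\xi\in U}\bigl(\xi(x)-\xi(y)\bigr)=c(x)-c(y)+f(x\setminus y).
\end{align*}
Thus $R(x)=\max_{y\in\X}\Delta(x,y)$, which is an integer. The \emph{excess} $g(x)=c(x)-M(c)$ satisfies $0\le g(x)\le R(x)$. For every $x\in\X$ we also have
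\begin{align}
R(x)&\le R^*+\Delta(x,x^*),\label{eq:triangle}\\
f(x^*\setminus x)&\le R^*+c(x)-c(x^*).\label{eq:reverse}
\end{align}
The first inequality follows from $\xi(x^*)-M(\xi)\le R^*$, and the second restates $\Delta(x^*,x)\le R^*$.

\section{Arbitrary Nominal Problems}
\label{sec:general}

Let $\xi^e\in U$ be the scenario in which $e$ costs $c_e+d_e$ and nothing else deviates. In~\cite{Bachtler20}, sorting the jobs by an index computed from such scenarios gives an optimal schedule. For a sum objective, the analogous index removes the elements whose deviation is too large.

\begin{lemma}\label{lem:filter}
With $n$ nominal calls one can compute at most $(n+1)^2$ pairs $(F,d')$, where $F\subseteq E$ and $0\le d'\le d$, such that one of them satisfies
\begin{enumerate}[(a)]
\item $x^*\subseteq F$,
\item $d'_e\le R^*$ for all $e\in E$,
\item $d'_e=d_e$ for all $e\in F\setminus x^*$.
\end{enumerate}
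\end{lemma}

\begin{pf}
Let $\rho_e=d_e-M(\xi^e)$. For $e\in x^*$, the scenario~$\xi^e$ shows that $c(x^*)+\rho_e\le R^*$. For $e\notin x^*$ we have $M(\xi^e)\le c(x^*)$, so $d_e\le c(x^*)+\rho_e$. Hence $F=\{e: c(x^*)+\rho_e\le R^*\}$ contains~$x^*$, and $d_e\le R^*$ on $F\setminus x^*$. This set is one of the $n+1$ prefixes of~$E$ sorted by~$\rho_e$. Put $d'_e=\min\{d_e,D\}$, where $D$ is the largest number in $\{0\}\cup\{d_e:e\in E\}$ that does not exceed~$R^*$. Then (a)--(c) hold, and it suffices to list all prefixes with all possible values of~$D$.\qed
\end{pf}

We call a pair satisfying (a)--(c) \emph{correct}. Since the regret of a solution may be hard to compute, we need another way to choose among candidates.

\begin{lemma}\label{lem:select}
From a list $\C\subseteq\X$ one can select in polynomial time a solution~$x$ with $R(x)\le2\min_{y\in\C}R(y)$.
\end{lemma}

\begin{pf}
Choose $x\in\C$ minimizing $\max_{z\in\C}\Delta(x,z)$. For every $y\in\C$ we get $\Delta(x,y)\le\max_{z\in\C}\Delta(y,z)\le R(y)$. Therefore $R(x)\le\Delta(x,y)+R(y)\le2R(y)$.\qed
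\end{pf}

\begin{theorem}\label{thm:upper}
Robust Regret has a polynomial time algorithm with $O(n^2)$ nominal calls and ratio $4\lceil\sqrt n\,\rceil$. For~$U_2$ its ratio is also at most $2\Gamma+2$.
\end{theorem}

\begin{pf}
Let $\kappa=\lceil\sqrt n\,\rceil$. For each pair $(F,d')$, minimize both $c$ and $2\kappa c+d'$ over the feasible subsets of~$F$, by making the other elements prohibitively expensive. Apply Lemma~\ref{lem:select} to the solutions found. We analyze the two solutions obtained from a correct pair.

Let $x$ be the first. By~\eqref{eq:triangle}, $R(x)\le R^*+f(x\setminus x^*)$. For~$U_2$, properties (b) and~(c) bound this by $(\Gamma+1)R^*$, which proves the second claim. For~$U_1$ it is at most $R^*+\Gamma$. So $R(x)\le2\kappa R^*$, unless $\Gamma>\kappa$ in the case of~$U_2$ or $\Gamma>\kappa R^*$ in the case of~$U_1$.

In both remaining cases $d'(S)\le\kappa f(S)$ for all $S\subseteq E$. For~$U_2$ this follows from $d(S)\le(n/\Gamma)f(S)$, and for~$U_1$ from $d'(S)\le\min\{d(S),nR^*\}$. Now let $x$ be the second solution and $\delta=c(x)-c(x^*)$, so that $\delta\ge-g(x^*)\ge-R^*$. Property~(c), the optimality of~$x$ and~\eqref{eq:reverse} give
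\begin{align*}
d(x\setminus x^*)=d'(x\setminus x^*)\le d'(x^*\setminus x)-2\kappa\delta\le\kappa(R^*+\delta)-2\kappa\delta.
\end{align*}
By~\eqref{eq:triangle}, $R(x)\le(\kappa+1)R^*-(\kappa-1)\delta\le2\kappa R^*$.\qed
\end{pf}

We turn to lower bounds. The idea is to surround the only solution of small regret with decoys. Some decoys avoid more uncertain elements than it does, but their nominal cost is at least~$\Gamma$. The budget keeps them from raising its regret, and yet they hide it from a nominal solver.

Let $\alpha\ge4$ and $s\ge1$ be integers and $\Gamma=\alpha s$. Let $E$ be the disjoint union of sets $A$ and~$B$ of equal size, at least~$\Gamma$. The elements of~$A$ have the fixed cost~$1$ and those of~$B$ have the interval $[0,1]$. For $S\subseteq A$ and $T\subseteq B$ write $\langle S,T\rangle=S\cup(B\setminus T)$. For both uncertainty sets,
\begin{align*}
\Delta\bigl(\langle S,T\rangle,\langle S',T'\rangle\bigr)=|S|-|S'|+\min\{\Gamma,|T'\setminus T|\}.
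\end{align*}
The family of \emph{decoys} is
\begin{align*}
\X_0=\bigl\{\langle S,T\rangle : |T|\le s\text{ or }|S|\ge\Gamma\bigr\}.
\end{align*}
A linear function can be minimized over~$\X_0$ by sorting. A \emph{hidden solution} is a set $z=\langle S^*,T^*\rangle$ with $|S^*|=2s$ and $|T^*|=\Gamma$.

\begin{lemma}\label{lem:gap}
Let $\X=\X_0\cup\{z\}$ for a hidden solution~$z$. Then an algorithm with ratio less than $\alpha/3-1$ must return~$z$.
\end{lemma}

\begin{pf}
Let $x=\langle S,T\rangle$ be a decoy. If $|T|\le s$, then $\Delta(z,x)\le3s$ and $R(x)\ge\Delta(x,z)\ge\Gamma-3s$. If $|S|\ge\Gamma$, then $\Delta(z,x)\le2s$ and $R(x)\ge\Delta(x,\langle\emptyset,\emptyset\rangle)\ge\Gamma$. So $R^*\le3s$, while every decoy has regret at least $(\alpha-3)s$.\qed
\end{pf}

For a cost vector~$u$, let $A(u)$ consist of the $\Gamma$ cheapest elements of~$A$, and let $B_L(u)$ consist of the $\min\{L,|B|\}$ most expensive elements of~$B$. Ties are broken by a fixed order. The next lemma says that a cost vector which prefers~$z$ already points to a part of it.

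\begin{lemma}\label{lem:reveal}
Let $u\in\mathbb{R}^E$, and let $z=\langle S^*,T^*\rangle$ be a hidden solution with $u(z)<u(x)$ for all $x\in\X_0$. Then $|S^*\cap A(u)|\ge s$, or $|T^*\cap B_{\alpha t}(u)|\ge t$ for some integer $t\in[s,\Gamma]$.
\end{lemma}

\begin{pf}
Let $N=\{e:u_e<0\}$. The family $\X_0$ is closed under taking supersets, so every decoy~$x$ satisfies
\begin{align*}
u^+(z)+u(N)\le u(z)<u(x\cup N)=u^+(x)+u(N).
\end{align*}
We may therefore replace $u$ by~$u^+$, keeping the order of the elements.

Suppose that $|S^*\cap A(u)|<s$. Then at least $s$ elements of~$S^*$ are at least as expensive as every element of~$A(u)$, and hence $u(A(u))\le\alpha u(S^*)$. Let $T'$ consist of the $s$ most expensive elements of~$T^*$. Comparing $z$ with the decoys $\langle\emptyset,T'\rangle$ and $\langle A(u),B\rangle$ yields
\begin{align*}
u(S^*)<u(T^*\setminus T')\qquad\text{and}\qquad u(S^*)+u(B\setminus T^*)<\alpha u(S^*).
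\end{align*}
Together these give $u(B\setminus T^*)<(\alpha-1)u(T^*\setminus T')$. On~$B$, the vector~$u$ is a nonnegative combination of the indicator vectors of the sets $B_L(u)$, $1\le L\le|B|$. So one of these vectors satisfies the same strict inequality. With $t=|T^*\cap B_L(u)|$ it reads $L-t<(\alpha-1)(t-s)^+$. Thus $t>s$ and $L<\alpha t$.\qed
\end{pf}

\begin{theorem}\label{thm:oracle}
Let $\alpha\ge4$ and $s\ge1$ be integers and $n=24\alpha^2s$. Consider a randomized algorithm that accesses~$\X$ only through at most $Q$ nominal calls. On some instance with $n$ elements, it achieves a ratio less than $\alpha/3-1$ with probability at most $(3Q+1)4^{-s}$. In particular, polynomially many calls cannot give the ratio $o(\sqrt{n/\log n})$, and a constant ratio requires $2^{\Omega(n)}$ calls.
\end{theorem}

\begin{pf}
Take $|A|=|B|=12\alpha\Gamma$ and $\X=\X_0\cup\{z\}$, where $z$ is a uniformly random hidden solution. The solver returns the lexicographically first cheapest decoy unless $z$ is strictly cheaper.

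A given set of $t$ elements is contained in~$S^*$ with probability at most $(12\alpha)^{-t}$, and likewise for~$T^*$. Hence a given set of at most $\alpha t$ elements meets~$S^*$, or~$T^*$, in at least $t$ elements with probability at most $\binom{\alpha t}{t}(12\alpha)^{-t}\le4^{-t}$. By Lemma~\ref{lem:reveal}, a fixed call returns~$z$ with probability at most $4^{-s}+\sum_{t\ge s}4^{-t}\le3\cdot4^{-s}$.

Fix the random bits of the algorithm and run it with the answers for~$\X_0$. The calls and the output of this run do not depend on~$z$. It differs from the true run with probability at most $3Q\cdot4^{-s}$, and its output equals~$z$ with probability at most~$4^{-s}$. Lemma~\ref{lem:gap} and averaging prove the bound. For the last statement, take $s$ to be a sufficiently large multiple of $\log\alpha$, or take $\alpha$ to be constant.\qed
\end{pf}

To obtain hardness for algorithms that see the whole instance, we let the hidden solution encode a satisfying assignment of a formula. Converting oracle bounds by means of list-decodable codes is an idea of Dobzinski and Vondr\'ak~\cite{Dobzinski12}. We use the codes of Parvaresh and Vardy~\cite{Parvaresh05} and include their decoding argument, in the form given in~\cite{Guruswami09}.

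\begin{theorem}\label{thm:np}
Assume $\mathrm{NP}\ne\mathrm{RP}$ and let $\varepsilon>0$. For each of the ratios $O(\Gamma^{1-\varepsilon})$ and $O(n^{1/4-\varepsilon})$ there is a nominal problem, solvable in polynomial time for all rational costs, for which no randomized polynomial time algorithm for Robust Regret achieves this ratio. This holds even if all intervals are $[1,1]$ or $[0,1]$.
\end{theorem}

\begin{pf}
Fix integers $m,r\ge1$. An instance is given by a Boolean formula~$\varphi$ with $k\ge8$ variables. Put
\begin{align*}
h=2k^r,\qquad\alpha=h^m/2,\qquad s=2khm,\qquad\Gamma=\alpha s,
\end{align*}
and let $q\le2\Gamma$ be the least prime with $q\ge\Gamma$. Let $G\in\F_q[Y]$ be irreducible of degree~$k$. Such a polynomial can be found deterministically in time polynomial in $k$ and~$q$~\cite{Shoup90}. Let $A$ and $B$ be copies of $\F_q^{m+1}$. For $a\in\{0,1\}^k$ and $y\in\F_q$ define
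\begin{gather*}
P_a=\sum_{j=1}^ka_jY^{j-1},\qquad P_{a,i}=P_a^{\,h^i}\bmod G,\\
v_a(y)=\bigl(y,P_{a,0}(y),\dots,P_{a,m-1}(y)\bigr).
\end{gather*}
Let $z_a$ be the hidden solution with $S^*=\{v_a(y):0\le y<2s\}$ and $T^*=\{v_a(y):0\le y<\Gamma\}$. The feasible family is
\begin{align*}
\X=\X_0\cup\{z_a: a\text{ satisfies }\varphi\}.
\end{align*}

Given an integer $t\in[s,\Gamma]$ and a set $W\subseteq\F_q^{m+1}$ with $|W|\le\alpha t$, we claim that all~$a$ with at least $t$ points $v_a(y)$ in~$W$ can be listed in polynomial time. A polynomial $H(Y,Y_0,\dots,Y_{m-1})$ of degree at most $\lfloor t/2\rfloor$ in~$Y$ and less than~$h$ in each~$Y_i$ has more than $th^m/2=\alpha t$ coefficients. So linear algebra yields a nonzero such~$H$ that vanishes on~$W$. For every~$a$ in question, $H(Y,P_{a,0},\dots,P_{a,m-1})$ has at least $t$ roots and degree less than $t/2+khm\le t$, so it is the zero polynomial. This remains true after dividing~$H$ by the largest power of~$G$ that divides it. Then
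\begin{align*}
H\bigl(Y,Z,Z^h,\dots,Z^{h^{m-1}}\bigr)\bmod G
\end{align*}
is a polynomial in~$Z$ over the field $\F_q[Y]/(G)$ which has degree less than~$h^m$ and has $P_a$ as a root. It is nonzero because distinct monomials in the~$Y_i$ become distinct powers of~$Z$. Its roots can be found deterministically in time polynomial in $q$, $k$ and~$h^m$~\cite{Berlekamp70}, which proves the claim.

To minimize a cost vector~$u$, apply the claim to $t=s$ with $W=A(u)$, and to every $t\in[s,\Gamma]$ with $W=B_{\alpha t}(u)$. By Lemma~\ref{lem:reveal}, this lists every~$a$ for which $z_a$ is cheaper than all decoys. Discard those that violate~$\varphi$ and compare the rest with a cheapest decoy. Thus the nominal problem is solvable in polynomial time.

If $\varphi$ has exactly one satisfying assignment~$a$, then by Lemma~\ref{lem:gap} an algorithm with ratio less than $\alpha/3-1$ returns~$z_a$, and interpolation recovers~$a$. Finding the satisfying assignment of every uniquely satisfiable formula in randomized polynomial time implies $\mathrm{NP}=\mathrm{RP}$~\cite{Valiant86}. Formulas with bounded~$k$ can be solved by enumeration, so only the growth of the parameters matters. We have $\alpha=\Theta(k^{rm})$ and $\Gamma=\Theta(k^{r(m+1)+1})$, and large $m$ and~$r$ give the first ratio. For $m=1$ we have $n=2q^2=\Theta(k^{4r+2})$, and a large~$r$ gives the second.\qed
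\end{pf}

The nominal problem in this proof is built for the purpose, and Section~\ref{sec:cuts} supplies a classical example. We leave open whether the exponent $1/4$ in Theorem~\ref{thm:np} can be raised to~$1/2$. The other exponents match those of Theorem~\ref{thm:upper}.

\begin{corollary}
The best ratio for Robust Regret obtainable from polynomially many nominal calls is $n^{1/2\pm o(1)}$. For~$U_2$, the ratio $O(\Gamma^\gamma)$ is attainable in polynomial time for all polynomially solvable nominal problems if and only if $\gamma\ge1$, unless $\mathrm{NP}=\mathrm{RP}$.
\end{corollary}

\section{Paths, Trees and Assignments}
\label{sec:classical}

We now consider nominal problems with the following two properties.
\begin{enumerate}[(A)]
\item Given~$c$, one can compute in polynomial time rational multipliers $\pi_i\ge0$ and inequalities $a_i(x)\ge b_i$, valid on~$\X$ and with $a_i\in\{0,\pm1\}^E$ and $b_i\in\mathbb{Z}$, such that $g(x)=\sum_i\pi_i(a_i(x)-b_i)$ for all $x\in\X$.
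\item Given $w\in\mathbb{Z}^E$ and $b\in\mathbb{Z}$, one can find some $x\in\X$ with $w(x)=b$, if there is one, in time polynomial in the input length and $\max_e|w_e|$.
\end{enumerate}
Property~(A) asks for an optimal dual solution of a linear programming description with coefficients $0,\pm1$. The standard algorithms provide one for spanning trees, perfect matchings and common bases of two matroids~\cite{Schrijver03}. Property~(B) holds for spanning trees~\cite{Barahona87}. With randomization it holds for perfect matchings~\cite{Mulmuley87} and for common bases of two matroids given by rational matrices~\cite{Camerini92}. We repeat randomized subroutines often enough that all calls succeed with high probability.

The next lemma uses~(B) in the manner of Papadimitriou and Yannakakis~\cite{Papadimitriou00}; see~\cite{Aissi07} for related schemes for regret with a fixed number of scenarios. Property~(A) makes the error independent of the nominal costs, which may be exponentially larger than the regret.

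\begin{lemma}\label{lem:represent}
Assume (A) and~(B), and fix~$k$. Let $F\subseteq E$, $0<\eta\le\Lambda$ and $w^1,\dots,w^k\in[0,\Lambda]^E$. In time polynomial in the input length and $\Lambda/\eta$ one can compute a list of feasible subsets of~$F$ with the following property. For every feasible $y\subseteq F$ with $g(y)\le\Lambda$, some member~$x$ satisfies $|c(x)-c(y)|\le\eta$ and $|w^j(x)-w^j(y)|\le\eta$ for all~$j$.
\end{lemma}

\begin{pf}
Replace each $\pi_i$ in~(A) by $\pi_i'=\min\{\pi_i,3\Lambda\}$ and call the resulting function~$g'$. Then $g'(x)$ differs from $w^0(x)$ by a constant, where $w^0=\sum_i\pi'_ia_i$. The slacks $a_i(x)-b_i$ are nonnegative integers. Hence $g'(x)\le g(x)$, with equality whenever $g'(x)<3\Lambda$.

Consider the integer vectors $\lfloor nw^j/\eta\rfloor$ for $j=0,\dots,k$, together with the indicator vector of $E\setminus F$. Their entries are polynomially bounded, so they take polynomially many tuples of values on subsets of~$E$. For each tuple with last entry~$0$, combine the $k+2$ equations into one by using a sufficiently large base, and apply~(B). List the solutions found.

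The member~$x$ with the same tuple as~$y$ satisfies $|w^j(x)-w^j(y)|\le\eta$ for $j=0,\dots,k$. In particular, $g'(y)$ and $g'(x)$ are at most~$2\Lambda$. They therefore equal $g(y)$ and $g(x)$, and $|c(x)-c(y)|\le\eta$ follows.\qed
\end{pf}

From now on $\varepsilon\le1/8$ is the reciprocal of a fixed integer, and $\bar R=\max\{R^*,1\}$.

\begin{lemma}\label{lem:candidates}
Assume (A) and~(B). In polynomial time one can compute a list $\C\subseteq\X$ containing a solution~$\hat x$ with
\begin{align*}
c(\hat x)\le c(x^*)+\varepsilon\bar R,\qquad d(\hat x)\le d(x^*)+\varepsilon\bar R,\qquad R(\hat x)\le2R^*+4\varepsilon\bar R.
\end{align*}
\end{lemma}

\begin{pf}
Enumerate the pairs $(F,d')$ of Lemma~\ref{lem:filter} and the values $\Lambda=1,2,4,\dots$ with $\max_ed'_e\le\Lambda\le2d(E)+2$. For each choice, apply Lemma~\ref{lem:represent} with $\eta=\varepsilon\Lambda/2$ to the vectors $(d'-\theta)^+$, where $\theta$ ranges over $\Theta=\{j\eta/\Gamma: j=0,\dots,4/\varepsilon\}$. Let $\C$ be the union of the lists.

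A nominal optimum has regret at most~$d(E)$. So one choice consists of a correct pair and a value $\Lambda\in[\bar R,2\bar R]$, for which $\eta\le\varepsilon\bar R$. Let $\hat x$ be the member that represents~$x^*$. Then $c(\hat x)\le c(x^*)+\eta$. Cancelling common elements and using property~(c) and $d'\le d$, we obtain
\begin{align}
\sum_{e\in\hat x\setminus x^*}(d_e-\theta)^+\le\sum_{e\in x^*\setminus\hat x}(d_e-\theta)^++\eta\qquad\text{for all }\theta\in\Theta.\label{eq:profile}
\end{align}
The case $\theta=0$ gives $d(\hat x)\le d(x^*)+\eta$.

We claim that $f(\hat x\setminus x^*)\le f(x^*\setminus\hat x)+2\eta$. For~$U_1$ this again follows from the case $\theta=0$. For~$U_2$, let $\theta^*$ attain the minimum in~\eqref{eq:dual} for $x^*\setminus\hat x$. By~\eqref{eq:reverse}, $\Gamma\theta^*\le R^*+\eta\le2\Lambda=4\eta/\varepsilon$. So some $\theta\in\Theta$ lies in $[\theta^*,\theta^*+\eta/\Gamma]$. Inserting this~$\theta$ in~\eqref{eq:dual} for $\hat x\setminus x^*$ and applying~\eqref{eq:profile} proves the claim. Finally, \eqref{eq:triangle} and~\eqref{eq:reverse} give $R(\hat x)\le R^*+\eta+f(x^*\setminus\hat x)+2\eta\le2R^*+4\eta$.\qed
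\end{pf}

\begin{theorem}\label{thm:constant}
Assume (A) and~(B). For every fixed $\varepsilon>0$, Robust Regret has a polynomial time algorithm with ratio $2+\varepsilon$ for~$U_1$ and ratio $4+\varepsilon$ for~$U_2$. The latter improves to $2+\varepsilon$ if the value $R(x)$ of a given solution has a polynomial time approximation scheme. The algorithm is deterministic if its subroutines are.
\end{theorem}

\begin{pf}
For the relevant $\beta\in\{2,4\}$, we select $x\in\C$ with $R(x)\le\beta R^*+O(\varepsilon)\bar R$. After rescaling~$\varepsilon$ this proves the theorem, including the case $R^*=0$, because regrets are integers. For~$U_2$ we use Lemma~\ref{lem:select}, or we take the member with the smallest estimated regret if a scheme is available.

Consider~$U_1$. A nominal optimum has regret at most~$\Gamma$, so $\bar R\le\Gamma$. If $y$ maximizes $\Delta(x,y)=g(x)-g(y)+f(x\setminus y)$, then $g(y)\le\Gamma$, since the maximum is at least~$g(x)$. Apply Lemma~\ref{lem:represent} with $F=E$, $\Lambda=\Gamma$ and $\eta=\varepsilon\Gamma/2$ to the vector that equals~$d$ on~$x$ and is zero elsewhere. Maximizing $\Delta(x,\cdot)$ over the resulting list gives a value $\tilde R(x)\in[R(x)-\varepsilon\Gamma,R(x)]$. Compute it for all $x\in\C$.

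If all these values are at least $\Gamma/4$, return a solution~$x$ with the smallest one. Then $R(x)\le\tilde R(\hat x)+\varepsilon\Gamma\le(1+4\varepsilon)R(\hat x)$.

Otherwise $R^*<3\Gamma/8$, and hence $g(\hat x)\le R^*+\varepsilon\bar R\le\Gamma/2$. Among the members of~$\C$ with excess at most $\Gamma/2$, return a solution~$x$ minimizing $2c+d$. By~\eqref{eq:reverse}, $f(x^*\setminus x)\le R^*+\Gamma/2<\Gamma$. The budget is therefore not binding, that is, $f(x^*\setminus x)=d(x^*\setminus x)$. Consequently,
\begin{align*}
\Delta(x,x^*)-\Delta(x^*,x)\le(2c+d)(x)-(2c+d)(x^*)\le3\varepsilon\bar R,
\end{align*}
where the last step compares $x$ with~$\hat x$. Now \eqref{eq:triangle} gives $R(x)\le2R^*+3\varepsilon\bar R$.\qed
\end{pf}

It remains to evaluate the regret under~$U_2$. Lemma~\ref{lem:represent} does not suffice here, since the worst alternative may have a huge excess that is offset by huge deviations.

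\begin{lemma}\label{lem:evaluate}
For~$U_2$, the regret of a spanning tree can be computed in polynomial time. The regret of a perfect matching in a bipartite graph has a randomized fully polynomial time approximation scheme.
\end{lemma}

\begin{pf}
The value $R(x)$ is the maximum of $c(x)-c(y)+d(S)$ over all $y\in\X$ and $S\subseteq x\setminus y$ with $|S|\le\Gamma$.

For spanning trees, the sets $E\setminus y$ are the bases of the cographic matroid. Give each element~$e$ the weight~$c_e$, and add to each $e\in x$ a parallel copy of weight $c_e+d_e$. We then seek a heaviest base with at most $\Gamma$ copies, which is a weighted matroid intersection problem.

Now let $x$ be a bipartite perfect matching with $m$ edges. Form a digraph with vertex set~$x$. For each edge $h\notin x$ that joins the left end of $e\in x$ to the right end of $e'\in x$, insert two arcs from $e$ to~$e'$: an unmarked one of length $c_h-c_e$ and a marked one of length $c_h-c_e-d_e$. A \emph{packing} is a set of vertex-disjoint cycles. Call a packing or walk \emph{admissible} if it has at most $m$ arcs and at most $\Gamma$ marks, counted with multiplicity. The pairs $(y,S)$ correspond to the admissible packings, so $-R(x)$ is the least length of such a packing.

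Let $-\omega\le0$ be the least length of an admissible closed walk, which dynamic programming computes. An admissible packing or closed walk splits into at most $m$ admissible cycles. Hence $\omega/m\le R(x)\le m\omega$, and we may assume $\omega>0$. Put $\eta=\varepsilon\omega/m^2$ and $N=m^2/\varepsilon$. Give an arc of length~$l$ the integer \emph{weight} $\lceil l/\eta\rceil+N$. Since $N=\omega/\eta$, every admissible closed walk has nonnegative weight.

For a packing with $j$ arcs and weight~$\ell$, the number $\eta(\ell-jN)$ is at least its length and exceeds it by at most $m\eta\le\varepsilon R(x)$. So the maximum of $\eta(jN-\ell)$ over admissible packings lies in $[(1-\varepsilon)R(x),R(x)]$. The empty packing has value~$0$, so only packings of weight at most $W=mN$ matter.

To detect them, assign to each arc~$a$ of weight~$\ell$ the monomial $r_ap^\ell$, multiplied by~$q$ if $a$ is marked, where $r_a$, $p$ and $q$ are indeterminates. Let $Z$ be the resulting weighted adjacency matrix, and let $\sigma_j$ be the sum of its principal minors of order~$j$, with $\sigma_0=1$. The coefficient of $p^\ell q^b$ in~$\sigma_j$ is a polynomial of degree at most~$m$ in the~$r_a$. It is nonzero exactly if some packing has $j$ arcs, weight~$\ell$ and $b$ marks, since distinct packings contribute distinct monomials. By the Schwartz--Zippel lemma, it suffices to compute these coefficients for $\ell\le W$ and $b\le\Gamma$ after substituting random integers for the~$r_a$.

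We use Newton's identities
\begin{align*}
j\sigma_j=\sum_{i=1}^j(-1)^{i-1}\sigma_{j-i}\operatorname{tr}Z^i,\qquad j=1,\dots,m.
\end{align*}
Modulo $q^{\Gamma+1}$, the traces enumerate admissible closed walks and thus contain no negative powers of~$p$. The identities may therefore be evaluated modulo $q^{\Gamma+1}$ and~$p^{W+1}$, and we only need the traces to this precision.

For each start vertex, end vertex, number of arcs and number of marks, let $\mu$ be the least weight of a walk with these parameters. Every prefix of an admissible closed walk of weight at most~$W$ exceeds its value~$\mu$ by at most~$W$. Otherwise, exchanging the prefix would create an admissible closed walk of negative weight. While computing $Z,Z^2,\dots,Z^m$ one after another, we may thus drop all terms with more than $\Gamma$ marks or with weight above $\mu+W$. Each entry keeps at most $(\Gamma+1)(W+1)$ terms, so the running time is polynomial.\qed
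\end{pf}

Directed shortest paths reduce to assignments in the usual way. Delete the arcs entering the origin or leaving the destination. Take a left copy of every vertex except the destination and a right copy of every vertex except the origin. Turn each arc into an edge with the same interval, and join the two copies of a vertex by an edge of fixed cost~$0$. Perfect matchings then correspond to origin-destination paths together with disjoint cycles. Dropping the cycles increases the cost in no scenario, so $M(\xi)$, $R^*$ and approximation ratios are preserved.

\begin{corollary}
For both $U_1$ and~$U_2$ and every fixed $\varepsilon>0$, Robust Regret has a polynomial time algorithm with ratio $2+\varepsilon$ for spanning trees, and a randomized one for directed shortest paths and assignments. For perfect matchings in general graphs and common bases of two rationally represented matroids, there are randomized algorithms with ratio $2+\varepsilon$ for~$U_1$ and $4+\varepsilon$ for~$U_2$.
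\end{corollary}

The assignment case includes scheduling unit jobs with release dates on parallel machines when each pair of a job and a listed time slot has an uncertain cost.

\section{Minimum Cuts}
\label{sec:cuts}

The planted clique problem goes back to Jerrum~\cite{Jerrum92} and Ku\v{c}era~\cite{Kucera95}. We use the \emph{planted clique hypothesis} in the following form: no randomized polynomial time algorithm distinguishes, with constant advantage, the random graph $G(N,1/2)$ from the same graph with a clique planted on a random set~$K$ of $k=\lceil N^{1/3}\rceil$ vertices. In the unplanted case we set $K=\emptyset$. Our reduction is in the spirit of the hardness results for densest subgraphs by Alon et al.~\cite{Alon11}. For a fixed~$t$, let $\Q(Z)$ be the set of $t$-cliques contained in a vertex set~$Z$.

\begin{lemma}\label{lem:cliques}
For every integer $\alpha\ge1$ there is a $t\ge2$ such that, in both distributions and with probability $1-o(1)$, all sets~$Z$ of at most $\alpha k$ vertices satisfy $|\Q(Z)\setminus\Q(K)|\le\binom kt/\alpha$.
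\end{lemma}

\begin{pf}
Choose $t$ so large that $(1+\alpha2^{-(t-1)/2})^t-1\le1/(2\alpha)$. Fix $K$ and~$Z$. A $t$-set with $j\ge1$ vertices outside~$K$ contains at least $j(t-1)/2$ pairs that are not planted. So the expectation of $|\Q(Z)\setminus\Q(K)|$ is at most
\begin{align*}
\sum_{j=1}^t\frac{k^{t-j}}{(t-j)!}\,\frac{(\alpha k)^j}{j!}\,2^{-j(t-1)/2}\le\frac{k^t}{2\alpha\,t!}=\frac{1+o(1)}{2\alpha}\binom kt.
\end{align*}
The count depends on $O(k^2)$ independent edges, each of which changes it by $O(k^{t-2})$. By the bounded differences inequality~\cite{McDiarmid89}, it exceeds its expectation by $\Omega(k^t)$ with probability $\exp(-\Omega(k^2))$. There are only $\exp(O(k\log N))$ sets~$Z$.\qed
\end{pf}

\begin{theorem}\label{thm:cut}
Under the planted clique hypothesis, Robust Regret for minimum $s$-$t$ cuts in directed graphs has no randomized polynomial time algorithm with constant ratio.
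\end{theorem}

\begin{pf}
Suppose that an algorithm has ratio $\beta\ge1$. Let $\alpha=\lceil8\beta\rceil$, take $t$ from Lemma~\ref{lem:cliques}, and put $\Gamma=\binom kt$ and $\lambda=\Gamma/(\alpha k)$. Build a network with a source, a sink, a node for each vertex of the given graph and a node for each of its $t$-cliques. The source has an arc with interval $[0,1]$ to every clique. Every clique has an arc of fixed cost~$1$ to each of its vertices, and every vertex has an arc of fixed cost~$\lambda$ to the sink. Scaling makes the data integral without affecting ratios.

Consider a cut, and let $Y$ be the set of vertices on its source side. A clique~$Q$ contributes $|Q\setminus Y|$ if it is on the source side, and a cost in $[0,1]$ otherwise. Hence, given~$Y$, it is best in every scenario to put exactly the cliques in $\Q(Y)$ on the source side. We may thus identify cuts with vertex sets, and for both uncertainty sets
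\begin{align*}
\Delta(Y,Z)=\lambda(|Y|-|Z|)+\min\{\Gamma,|\Q(Z)\setminus\Q(Y)|\}.
\end{align*}

Assume that the event of Lemma~\ref{lem:cliques} holds, and consider the planted case. If $|Z|\le\alpha k$, then $\Delta(K,Z)\le2\Gamma/\alpha$. If $|Z|>\alpha k$, then $\lambda|Z|>\Gamma$ and $\Delta(K,Z)\le\Gamma/\alpha$. So $R^*\le2\Gamma/\alpha$, and with probability at least $2/3$ the algorithm returns a set~$Y$ with $R(Y)\le\Gamma/4$. Taking $Z=\emptyset$ shows that $|Y|\le\alpha k$. Taking $Z=K$ shows that $\Gamma/4\ge\Gamma-|\Q(Y)|-\Gamma/\alpha$, so $|\Q(Y)|>\Gamma/2$.

In the unplanted case, Lemma~\ref{lem:cliques} excludes any set with these two properties. Testing the output for them therefore distinguishes the two distributions with advantage $2/3-o(1)$.\qed
\end{pf}

Since the midpoint rule of~\cite{Kasperski06} applies to cuts, this hardness is caused by the budget alone.

\begin{corollary}
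Under the planted clique hypothesis, Robust Regret for minimum $s$-$t$ cuts is approximable within~$2$ for interval uncertainty, but within no constant for $U_1$ or~$U_2$.
\end{corollary}

\end{document}
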